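# The cost of stable prediction on typical queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dagan and Feldman showed that agnostic learning of a class of VC dimension $d$, with excess error $\alpha$ and uniform stability $\gamma$, takes $\tilde\Theta(d/\alpha^2+d/(\gamma\alpha))$ examples. Their lower bound queries the predictor at the very point that was replaced. We determine how far their bound can be improved when queries cannot be aimed so precisely. Suppose that an observer makes $k$ queries, each drawn from a distribution of density at most $b$ relative to the data marginal. The worst-case sample complexity is then
$$\tilde\Theta\left(\frac d{\alpha^2}+\frac{\sqrt{d\min\{d,kb\}}}{\gamma\alpha}\right).$$
The lower bound holds for halfspaces and for all learners, proper or not, even when the dataset and the replaced example are random. In particular, the classical notion of hypothesis stability reduces the factor $d$ to $\sqrt d$ and, up to a logarithm, no further. The upper bound holds for every VC class and every choice of the replaced example.

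## 1 Introduction

Let $\mathcal A$ be a learner that maps a dataset $S\in(X\times\{\pm1\})^n$ to a possibly random predictor $f:X\to[-1,1]$. A query $x$ is answered by a random label with mean $f(x)$. Given $f$, the answers are independent. We ask how much these answers reveal about one example in $S$.

Fix a data distribution $D$ with marginal $D_X$. A *$(k,b)$-observer* makes $k$ queries. For each one it chooses a distribution of density at most $b$ relative to $D_X$, and the query is drawn from that distribution. The choice may depend on earlier queries and answers. This is the restriction used in smoothed analysis [HRS20].

Let $\Delta_{k,b}(S,S')$ be the largest total variation distance, over all $(k,b)$-observers, between the transcripts produced with $\mathcal A(S)$ and with $\mathcal A(S')$. Write $S^{i\to z}$ for $S$ with its $i$-th example replaced by $z$. We measure stability in two ways:
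$$\bar\gamma_{k,b}=\mathop{\mathbb E}_{S\sim D^n,\ i\sim[n],\ z\sim D}\Delta_{k,b}(S,S^{i\to z}),\qquad 
\gamma_{k,b}=\sup_{i,z,z'}\mathop{\mathbb E}_{S\sim D^n}\Delta_{k,b}(S^{i\to z},S^{i\to z'}).$$
The first concerns an average example. The second concerns every example, including outliers. Clearly $\bar\gamma_{k,b}\le\gamma_{k,b}$.

The quantity $\bar\gamma_{1,1}$ is the expected change in the prediction on a fresh point. This is *hypothesis stability*, which underlies the classical analysis of leave-one-out estimates [DW79, KR99]. It also measures the fraction of predictions that change on retraining, known as churn [MCCG16]. For larger $k$ and $b$, these quantities limit membership inference by someone who has only partial control of the queries. *Uniform stability* [BE02] is the stronger requirement that $\Delta_{1,b}$ be small for all neighboring datasets, all $b$ and all $D$.

We study the cost of these guarantees in agnostic learning of a class of VC dimension $d$. Training on a random subset gives uniform stability $\gamma$ with $O(d/(\gamma\alpha^2))$ examples [SSSS10]. Dagan and Feldman [DF20] improved this to $\tilde O(d/\alpha^2+d/(\gamma\alpha))$, and their algorithm is stable against every observer. They also proved a lower bound of $\Omega(d/(\gamma\alpha))$, following [DwF18]. It changes labels at one of $d$ shattered points and then queries that point.

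A fresh query rarely hits the changed point, so this argument gives no dependence on $d$ for hypothesis stability. It leaves open whether stability on typical queries has any cost that grows with the dimension.

On the algorithmic side, bagging with bags of size $m\le n/2$ gives $\bar\gamma_{1,1}=O(\sqrt m/n)$ [SBW24]. For a specified example, however, it guarantees only $m/n$. The tightness result in [SBW24] concerns bagging a particular base algorithm and does not constrain other learners. Trade-offs between stability and accuracy for several estimation problems appear in [CLB26]. We know of no earlier lower bound on the hypothesis stability of all accurate classifiers that grows with $d$.

### 1.1 Our contribution

Call a learner *$\alpha$-accurate* for $H$ if its expected excess error over $H$ is at most $\alpha$ under every distribution. Throughout, $d,k,b$ are positive integers and
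$$\kappa=\sqrt{d\min\{d,kb\}}.$$
Our main result is the following lower bound.

**Theorem 1.** *Let $\alpha\le1/1000$. For every $\alpha$-accurate learner of homogeneous halfspaces in $\mathbb R^d$ that uses $n$ examples, there is a distribution under which*
$$\bar\gamma_{k,b}\ \ge\ \frac{c\,\kappa}{\alpha n\sqrt{\log(e+\alpha^2n/d)}}.$$
*This holds even if the learner knows the marginal. For $b=1$ the marginal is the standard Gaussian.*

At the optimal sample size $n=\Theta(d/\alpha^2)$ the logarithm is a constant. Every such learner therefore has $\bar\gamma_{k,1}=\Omega(\sqrt{k/n})$ for $k\le d$. In particular, none has better hypothesis stability than bagged empirical risk minimization, up to a constant. With $k=d$, the theorem shows that the bound of [DF20] is nearly optimal even when the data, the replaced example and all queries are random.

We match the lower bound for every class, under the stronger of our two notions.

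**Theorem 2.** *Let $H$ have VC dimension $d$, let $\alpha\le1/2$ and let $n\ge Cd/\alpha^2$. There is an $\alpha$-accurate learner for $H$ such that, under every distribution,*
$$\gamma_{k,b}\le\frac{C\kappa\log^{3/2}(1/\alpha)}{\alpha n}.$$

**Corollary 3.** *For $\alpha\le1/1000$, the worst-case sample complexity of $\alpha$-accurate learning with $\gamma_{k,b}\le\gamma$, over classes of VC dimension $d$, is*
$$\tilde\Theta\left(\frac d{\alpha^2}+\frac{\kappa}{\gamma\alpha}\right).$$
*The same holds for $\bar\gamma_{k,b}$. The upper and lower bounds differ by a factor of $O\big(\log^{3/2}(1/\alpha)\sqrt{\log(e+\alpha/\gamma)}\big)$.*

Indeed, $\Omega(d/\alpha^2)$ examples are needed without stability [DGL96, Chapter 14]. If $n\le\kappa/(\gamma\alpha)$, then $\alpha^2n/d\le\alpha/\gamma$, and Theorem 1 gives the second term.

The logarithm in Theorem 1 cannot simply be deleted. Given the marginal and exponentially many examples, the dependence on the dimension disappears.

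**Proposition 4.** *Suppose that $D_X$ is known. Suppose also that $X$ is partitioned into $M$ cells, and that every $h\in H$ agrees with probability at least $1-\alpha$ with some classifier that is constant on cells. For $n\ge M/\alpha^2$ there is a learner with expected excess error at most $3\alpha$ and $\gamma_{1,1}\le1/(\alpha n)$.*

For Gaussian halfspaces one can take $M=(d/\alpha)^{O(d)}$. For a shattered set of $d$ points one can take $M=d$. Thus a shattered set, the usual hard instance, cannot prove Theorem 1.

**Overview of the techniques.** The lower bound starts from the fingerprinting method [BUV14, DSSUV15], in the integration-by-parts form known as the score attack [CWZ23]. That method is usually applied to a released parameter estimate. Here the observer sees only $k$ labels from an arbitrary predictor, and we need a bound that is linear in the total variation distance. We build a weak estimate from the labels and clip the resulting test statistic. The estimate takes only $2^k$ values once the queries are fixed, and this lets us show that clipping preserves half of the signal. The shape $\sqrt{d/\log n}$ resembles the obstruction to low-rank approximation of Euclidean subspaces of $L_1$ [FJS88].

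The algorithm follows [DF20] in selecting among the labelings of a small random subset. We put the query into that subset, as in transductive prediction [HLW94]. We score a labeling by its best extension; a related score appears in [LWY25]. We then regularize by both entropy and variance. This gives a very stable predictor that is close in $L_2$ to an accurate one. A second, proximal step, in the spirit of [FKT20], restores accuracy. Finally, a rounding with shared randomness turns $L_2$ stability into stability of entire transcripts.

## 2 Preliminaries

**Notation.** We write $c,C$ for positive universal constants. The error of a predictor is $L_D(f)=\frac12\mathbb E[1-yf(x)]$, and $L_T(f)$ is its empirical error on a dataset $T$. We write $\|f\|_D^2=\mathbb E_{x\sim D_X}f(x)^2$. For a list of points $V$, with repetitions allowed, $H_V$ is the set of label vectors that $H$ induces on $V$. For a distribution $p$ on $H_V$, its mean vector is $\bar p$ and its entropy in nats is $\operatorname{Ent}(p)$. We make the usual measurability assumptions.

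### 2.1 Technical preliminaries

**VC classes.** We use Sauer's lemma and uniform convergence in expectation [Ver18, Chapter 8].

**Lemma 5.** *If $V$ has at most $u$ points and $u\ge d$, then $\ln|H_V|\le d\ln(eu/d)$. If $T,Z\sim D^m$, then $\mathbb E\sup_{h\in H}|L_T(h)-L_Z(h)|\le C\sqrt{d/m}$.*

**Gaussian matrices.**

**Lemma 6** ([DS01]). *An $r\times k$ matrix of independent standard Gaussians has operator norm greater than $\sqrt r+\sqrt k+t$ with probability at most $e^{-t^2/2}$.*

**Entropy.** Negative entropy is $1$-strongly convex with respect to $\|\cdot\|_1$, by Pinsker's inequality. By the chain rule, every random vector $\sigma$ satisfies $\sum_j\operatorname{Ent}(\sigma_j\mid\sigma_{-j})\le\operatorname{Ent}(\sigma)$.

**Stable release of a hypothesis.**

**Lemma 7** ([DF20], Theorem 1 and its proof). *For $n\ge Cd/\alpha^2$ there is an $\alpha$-accurate learner whose output distributions on neighboring datasets are within total variation distance $Cd\log(1/\alpha)/(\alpha n)$.*

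The statement in [DF20] concerns one prediction, but the proof applies to the whole hypothesis. The replaced example rarely enters the subset that defines the cover. When it does not, the hypothesis is selected by a differentially private mechanism.

## 3 A Lower Bound for Halfspaces

In this section we prove Theorem 1.

**Proof outline.** Labels follow a logistic model with a random parameter $\theta$. The observer sums its queries, each multiplied by the predicted label. The proof has four steps.

1. Accuracy forces this sum to correlate with $\theta$.
2. The sum therefore correlates with the label noise in the training set.
3. Unusually large terms account for at most half of this correlation.
4. The remaining terms give a bounded test of whether an example was used in training.

### 3.1 Proof of Theorem 1

Replace $b$ by $\min\{b,d\}$, put $r=\lfloor d/b\rfloor$, and replace $k$ by $\min\{k,r\}$. This only weakens the observer. Since $br\ge d/2$, the new parameters satisfy
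$$b\sqrt{kr}\ge\kappa/2. \tag{1}$$

**The distribution.** Split $br$ of the coordinates into $b$ blocks of size $r$, and ignore the rest. To draw $x$, choose a uniformly random block, fill it with independent standard Gaussians, and set the other coordinates to zero.

Let $s=8\alpha\le1/125$ and draw $\theta\sim N(0,\frac{s^2}rI_{br})$. Under $D_\theta$,
$$\Pr[y\mid x]=\frac{e^{y\langle\theta,x\rangle}}{2\cosh\langle\theta,x\rangle}.$$
The mean label is $\tanh\langle\theta,x\rangle$, so the Bayes classifier is a homogeneous halfspace. Write the training examples as $(X_i,Y_i)$ and put
$$\xi_i=Y_i-\tanh\langle\theta,X_i\rangle .$$
Then $|\xi_i|\le2$ and $\mathbb E[\xi_i\mid X_i,\theta]=0$.

**The observers.** Observer $j$ draws $k$ independent queries $x_1,\dots,x_k$ from $D_X$ conditioned on block $j$. This distribution has density at most $b$. It receives labels $\hat y_1,\dots,\hat y_k$.

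Let $E_j$ be the event that its query matrix has operator norm at most $5\sqrt r$. Since $k\le r$, Lemma 6 gives $\Pr[E_j^c]\le e^{-9/2}$. Define
$$W_j=\frac{\mathbf 1_{E_j}}{5\sqrt{kr}}\sum_{\ell=1}^k\hat y_\ell x_\ell .$$
This vector is supported on block $j$, and $\|W_j\|_2\le1$ for every choice of the labels.

**Step 1: correlation with the parameter.** Let $x\sim D_X$, let $\hat y$ be the answer to $x$, and put $t=\langle\theta,x\rangle$. Accuracy gives
$$\mathbb E[\hat y\tanh t]\ge\mathbb E|\tanh t|-2\alpha.$$
We have $\mathbb E|t|\ge2s/\pi$, $\mathbb Et^2=s^2$ and $\mathbb Et^4\le9s^4$. Since $|t-\tanh t|\le|t|^3/3$,
$$\mathbb E[\hat yt]\ge\mathbb E|t|-2\alpha-\tfrac23\mathbb E|t|^3\ge0.38s.$$
A query of a uniformly chosen observer has law $D_X$. By Cauchy–Schwarz, discarding the event $E_j^c$ costs at most $se^{-9/4}<0.11s$ per query. At least $s/4$ per query remains, so
$$\sum_{j}\mathbb E\langle\theta,W_j\rangle\ge\frac{bs}{20}\sqrt{\frac kr}. \tag{2}$$

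**Step 2: correlation with the sample.** The law of $W_j$ depends on $\theta$ only through the training labels. The gradient of their log-likelihood is $\sum_i\xi_iX_i$. Since $W_j$ is bounded and $\|X_i\|_2$ is integrable, we may differentiate under the expectation. Gaussian integration by parts gives
$$\mathbb E\langle\theta,W_j\rangle=\frac{s^2}r\,\mathbb E\operatorname{div}_\theta\mathbb E[W_j\mid\theta]=\frac{s^2}r\sum_i\mathbb E\big[\xi_i\langle X_i,W_j\rangle\big].$$
Together with (2), this yields
$$\sum_{i,j}\mathbb E\big[\xi_i\langle X_i,W_j\rangle\big]\ge\frac{b\sqrt{kr}}{20s}. \tag{3}$$

**Step 3: clipping.** Define $\tau>0$ by
$$e^{\tau^2/2}=e+10^5\frac{s^2n}{br}.$$
Let $[v]_\tau$ be $v$ clipped to $[-\tau,\tau]$, and let $\chi(v)=v-[v]_\tau$. We claim that for each $j$,
$$\mathbb E\sum_i\xi_i\,\chi(\langle X_i,W_j\rangle)\le\frac{\sqrt{kr}}{40s}. \tag{4}$$

Condition on $\theta$ and on the queries of observer $j$. The training examples remain independent, and $W_j$ lies in a fixed set of at most $2^k$ vectors. Fix one such vector $w$. With probability $1-1/b$, the point $X_i$ lies in another block and $\langle X_i,w\rangle=0$. Otherwise this inner product is a centered Gaussian of variance at most one.

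For a standard Gaussian $G$ with density $\varphi$,
$$\mathbb E\big[\chi(G)^2e^{|\chi(G)|}\big]=2\int_0^\infty v^2e^v\varphi(v+\tau)\,dv\le2e^{-\tau^2/2}\,\mathbb E[G^2e^G]\le7e^{-\tau^2/2}.$$
The same bound holds for a Gaussian of smaller variance. The variable $\xi_i\chi(\langle X_i,w\rangle)$ has mean zero. Using $e^v\le1+v+\frac12v^2e^{|v|}$, we get for $0<\lambda\le1/2$
$$\ln\mathbb E\exp\big(\lambda\xi_i\chi(\langle X_i,w\rangle)\big)\le\frac{14\lambda^2}be^{-\tau^2/2}.$$
Bounding a maximum by the logarithm of a sum of exponentials now gives
$$\mathbb E\max_w\sum_i\xi_i\chi(\langle X_i,w\rangle)\le\frac{k\ln2}\lambda+\frac{14\lambda n}be^{-\tau^2/2}.$$
Take $\lambda=60s\sqrt{k/r}$, which is at most $1/2$. Each term on the right is then at most $\sqrt{kr}/(80s)$. This proves (4).

**Step 4: the test.** Let $j(i)$ be the block of $X_i$. Only $j=j(i)$ contributes to the terms with index $i$. Subtracting (4) from (3) therefore gives
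$$\sum_i\mathbb E\Big[\xi_i\,[\langle X_i,W_{j(i)}\rangle]_\tau\Big]\ge\frac{b\sqrt{kr}}{40s}. \tag{5}$$
For fixed $\theta$ and $S$, the $i$-th summand is a function of the transcript of observer $j(i)$, with values in $[-2\tau,2\tau]$.

Evaluate the same function when the learner is trained on $S^{i\to z}$, where $z\sim D_\theta$ is fresh. Its conditional expectation changes by at most $4\tau\Delta_{k,b}(S,S^{i\to z})$. In this second experiment, $Y_i$ is independent of the transcript given $X_i$ and $\theta$, so the overall expectation is zero. Hence (5) implies
$$4\tau n\,\mathbb E_\theta\,\bar\gamma_{k,b}\ge\frac{b\sqrt{kr}}{40s}.$$
Finally, use (1), $s=8\alpha$ and $\tau\le C\sqrt{\log(e+\alpha^2n/d)}$. The claimed bound holds on average over $\theta$, and hence for some $\theta$. ∎

The test uses only $\theta$, the example in question and the transcript. It does not need the other training examples.

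## 4 Learning with Stable Predictions on Typical Queries

In this section we prove Theorem 2. The main step is to construct a learner on which every example has small influence in $L_2$.

**Lemma 8.** *Let $\alpha\le1/4$ and $n\ge Cd/\alpha^2$. There is a deterministic $43\alpha$-accurate learner $S\mapsto F_S$ such that, for all $D,i,z,z'$,*
$$\mathop{\mathbb E}_{S\sim D^n}\|F_{S^{i\to z}}-F_{S^{i\to z'}}\|_D\le\frac{C\sqrt{d\log(1/\alpha)}}{\alpha n}.$$

### 4.1 Overview of the algorithm and its analysis

Using Lemma 5, choose integers $u,m\ge2$ as follows.

- Choose $u=O(d\log(1/\alpha)/\alpha)$ so that $\ln|H_V|\le\alpha u$ whenever $V$ has at most $u$ points.
- Choose $m=O(d/\alpha^2)$ so that $\mathbb E\sup_h|L_T(h)-L_Z(h)|\le\alpha$ for $T,Z\sim D^m$.

Randomly select three disjoint parts of $S$: a dataset $T$ of size $m$, a list $R$ of $u-1$ points, and a list $U$ of $m-1$ points. The labels of $R$ and $U$ are not used.

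For a list $V$ and a labeling $\sigma\in H_V$, define
$$q(\sigma)=\min\{L_T(h):h\in H,\ h|_V=\sigma\},$$
and let $h_\sigma$ attain the minimum. The predictor is defined in two stages.

1. **Anchor.** Let $p_V$ be the distribution on $H_V$ that minimizes
$$\Phi_V(p)=u\,\mathbb E_pq-\operatorname{Ent}(p)-\alpha\sum_j(1-\bar p_j^2).$$
Define $a(x)$ to be the last coordinate of $\bar p_{(R,x)}$.

2. **Correction.** For $V=(v_1,\dots,v_m)=(U,x)$, minimize
$$\Psi_V(p)=m\,\mathbb E_pq+\sum_j(\bar p_j-a(v_j))^2$$
over distributions on $H_V$. All minimizers have the same mean vector. Define $f(x)$ to be its last coordinate.

The output $F_S$ is the average of $f$ over all choices of the three parts.

Both programs treat the points of their list symmetrically. A bound on the total change over a list therefore bounds the expected change at a fresh query.

The first stage is stable because $R$ is small and because its two regularizers together damp changes in $T$. We show only that the anchor is within $O(\sqrt\alpha)$ of an accurate predictor in $L_2$. That is enough for the second stage to use a strong quadratic penalty at a cost of $O(\alpha)$ in error.

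### 4.2 Detailed proof

Strong convexity gives, for every $p$,
$$\Phi_V(p)-\Phi_V(p_V)\ge\tfrac12\|p-p_V\|_1^2+\alpha\|\bar p-\bar p_V\|_2^2. \tag{6}$$
Similarly, if $p^*$ minimizes $\Psi_V$, then
$$\Psi_V(p)-\Psi_V(p^*)\ge\|\bar p-\bar p^*\|_2^2. \tag{7}$$

We first bound the effect of deleting a point in the first stage.

**Lemma 9.** *Let $V'$ be $V$ with position $j$ deleted, and let $p^-$ be the marginal of $p_V$ on $H_{V'}$. Put $\varepsilon_j=\operatorname{Ent}(\sigma_j\mid\sigma_{-j})$ for $\sigma\sim p_V$. Then*
$$\tfrac12\|p^--p_{V'}\|_1^2+\alpha\|\bar p^--\bar p_{V'}\|_2^2\le\varepsilon_j+\alpha\le1.$$

*Proof.* Restricting a labeling cannot increase its score, so
$$\Phi_{V'}(p^-)\le\Phi_V(p_V)+\varepsilon_j+\alpha.$$
Conversely, extend each $\rho\in H_{V'}$ to $h_\rho|_V$. This preserves scores and entropy, and adds a nonpositive term to the objective. Thus $\Phi_V(p_V)\le\Phi_{V'}(p_{V'})$. Apply (6), and note that $\varepsilon_j\le\ln2$. ∎

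Next we compare the anchor with the mixture $g=\mathbb E_{\rho\sim p_R}h_\rho$, whose weights do not depend on the query.

**Lemma 10.** *We have $L_T(g)\le\min_hL_T(h)+2\alpha$ and $\mathbb E\|a-g\|_D^2\le40\alpha$.*

*Proof.* The entropy and variance terms of $\Phi_R$ each have magnitude at most $\alpha u$. Comparing $p_R$ with a point mass on a labeling of minimum score proves the first claim.

For the second, let $p=p_{(R,x)}$. Entropy has infinite slope at the boundary of the simplex, so $p$ has full support. By optimality,
$$uq(\sigma)+\ln p(\sigma)+2\alpha\langle\bar p,\sigma\rangle$$
is the same for all $\sigma$.

Suppose that $\rho\in H_R$ has two extensions to $x$. The extension $(\rho,h_\rho(x))$ has the minimum score of the two. The other therefore has at most $e^{4\alpha}\le e$ times its probability, and so has conditional probability $t<3/4$. The conditional entropy given $\rho$ is at least $t\ln(1/t)\ge t/4$. Averaging over $\rho$,
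$$\delta:=\Pr_{\sigma\sim p}\big[\sigma_u\ne h_{\sigma_{-u}}(x)\big]\le4\varepsilon_u.$$

Now $|a(x)-g(x)|\le2\delta+\|p^--p_R\|_1$. By Lemma 9,
$$(a(x)-g(x))^2\le8\delta+4(\varepsilon_u+\alpha)\le36\varepsilon_u+4\alpha.$$
The points of $(R,x)$ are exchangeable, and $\sum_j\varepsilon_j\le\operatorname{Ent}(p)\le\alpha u$. Hence $\mathbb E\varepsilon_u\le\alpha$. ∎

*Proof of Lemma 8.*

**Accuracy.** Let $Z$ be the list $V=(U,x)$ together with its true labels, and let $p^*$ minimize $\Psi_V$. By exchangeability and the choice of $m$,
$$\mathbb EL_D(f)=\mathbb E\,\mathbb E_{\sigma\sim p^*}L_Z(h_\sigma)\le\mathbb E\,\mathbb E_{p^*}q+\alpha.$$
Compare $p^*$ with the distribution of $h_\rho|_V$ for $\rho\sim p_R$. This gives
$$\mathbb E_{p^*}q\le\frac{\Psi_V(p^*)}m\le L_T(g)+\frac1m\sum_j(g(v_j)-a(v_j))^2.$$
The list $V$ is independent of $(R,T)$. By Lemma 10, the right side has expectation at most $\inf_hL_D(h)+42\alpha$. The loss is linear, so $F_S$ is $43\alpha$-accurate.

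**Stability.** Fix the choice of the three parts. Primes denote the objects computed with $z'$ in place of $z$.

Suppose first that $i$ does not belong to $U$. The two second-stage programs then use the same list. Let $\Delta\bar p$ be the difference of their optimal mean vectors, and let $\Delta a=(a(v_j)-a'(v_j))_j$. The scores differ by at most $1/m$, and they differ only if $i$ belongs to $T$. Adding the two instances of (7) gives
$$2\|\Delta\bar p\|_2^2\le2\|\Delta\bar p\|_2\|\Delta a\|_2+2\cdot\mathbf 1_{i\in T}.$$
Thus $\|\Delta\bar p\|_2\le\|\Delta a\|_2+\mathbf 1_{i\in T}$. By exchangeability of $(U,x)$,
$$\sqrt{\mathbb E\|f-f'\|_D^2}\le\sqrt{\mathbb E\|a-a'\|_D^2}+\frac{\mathbf 1_{i\in T}}{\sqrt m}. \tag{8}$$
We now consider each part in turn.

*Case $i\in T$.* Let $p,p'$ be the two first-stage solutions on $(R,x)$. Adding the two instances of (6) gives
$$\|p-p'\|_1^2+2\alpha\|\bar p-\bar p'\|_2^2\le\frac um\|p-p'\|_1 .$$
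Hence $\|\bar p-\bar p'\|_2^2\le u^2/(8\alpha m^2)$. The $u$ positions are exchangeable, so
$$\mathbb E\|a-a'\|_D^2\le\frac u{8\alpha m^2}.$$

*Case $i\in R$.* Compare both first-stage solutions with the solution obtained by deleting the replaced point. By Lemma 9 and the triangle inequality, their mean vectors have squared distance at most $4/\alpha$ on the other $u-1$ positions. These positions are exchangeable and include the query, so
$$\mathbb E\|a-a'\|_D^2\le\frac4{\alpha(u-1)}.$$

*Case $i\in U$.* The anchor does not change. Let $V'$ be $V$ without the replaced point, and let $p^-$ be the marginal of $p^*$. One point contributes between $0$ and $4$ to the quadratic penalty. Restricting and extending labelings as in Lemma 9 gives
$$\Psi_{V'}(p^-)\le\Psi_V(p^*)\le\min\Psi_{V'}+4.$$
The same holds with $z'$. By (7) and the triangle inequality, the two mean vectors have squared distance at most $16$ on the other $m-1$ positions. Hence
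$$\mathbb E\|f-f'\|_D^2\le\frac{16}{m-1}.$$

The three cases have probabilities $m/n$, $(u-1)/n$ and $(m-1)/n$. If $i$ is in none of the parts, nothing changes. By (8) and convexity of the norm,
$$\mathbb E\|F_{S^{i\to z}}-F_{S^{i\to z'}}\|_D\le\frac{3\sqrt{u/\alpha}+5\sqrt m}n.$$
Substituting $u$ and $m$ completes the proof. ∎

It remains to pass from $L_2$ distance to transcripts. Answering directly with $F_S$ is not enough, because a small change in a probability near $0$ or $1$ is comparatively easy to detect. We avoid this by making one random choice that is shared by all queries.

**Lemma 11.** *Let $\alpha\le1/4$ and $J=\lceil\log_2(1/\alpha)\rceil$. There is a randomized transformation of predictors that increases expected error by at most $2\alpha$ and has the following property. For any $F,F'$ and any $(k,b)$-observer, the transcripts of the transformed predictors are within total variation distance $J\sqrt{2kb}\,\|F-F'\|_D$.*

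*Proof.* Put $t_j=\operatorname{sign}(j)(1-2^{-|j|})$ for $|j|\le J$. For $|j|<J$, let $\Lambda_j$ be the piecewise linear hat function that equals $1$ at $t_j$ and is supported on $[t_{j-1},t_{j+1}]$. Define
$$w_j=\int\Lambda_j,\qquad\psi_j(t)=\frac1{w_j}\int_{-\infty}^t\Lambda_j.$$
With probability $w_j/2$, replace $F$ by $2\psi_j(F)-1$. With the remaining probability, replace it by the constant $-1$.

The hats sum to at most $1$. On $[-1,1]$ they sum to exactly $1$ outside a set of length at most $4\alpha$. The mean of the transformed predictor is therefore within $4\alpha$ of $F$ at every point, which proves the claim about error.

Both intervals adjacent to $t_j$ have length at least $2w_j/3$, so $\psi_j'$ is $3/(2w_j^2)$-Lipschitz. A nonnegative function $\psi$ on $\mathbb R$ with $K$-Lipschitz derivative satisfies $(\psi')^2\le2K\psi$. It follows that $\sqrt{\psi_j}$ and $\sqrt{1-\psi_j}$ are $1/w_j$-Lipschitz.

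Fix $j$. The Hellinger affinity of two distributions $P,P'$ is $\int\sqrt{dP\,dP'}$. The two answer distributions at $x$ have affinity at least $1-(F(x)-F'(x))^2/w_j^2$. Given any history, the next query has the same law in both experiments, with density at most $b$. The affinity of the next round is thus at least $1-b\|F-F'\|_D^2/w_j^2$.

By induction over rounds, the transcripts have affinity at least $1-kb\|F-F'\|_D^2/w_j^2$. Their total variation distance is therefore at most $\sqrt{2kb}\,\|F-F'\|_D/w_j$. Multiply by $w_j/2$ and sum over the $2J-1$ values of $j$. ∎

*Proof of Theorem 2.* If $kb\ge d$, use Lemma 7. Otherwise apply Lemma 11 to the learner of Lemma 8, with $\alpha/45$ in place of $\alpha$ in both. ∎

## 5 Proof of Proposition 4

For a cell $A$, let $v_A=\mathbb E[y\mathbf 1_A(x)]$ and let $\hat v_A$ be its empirical estimate. Predict on $A$ with the value $f_A$ obtained by clipping $\hat v_A/(\alpha D_X(A))$ to $[-1,1]$. Cells of probability zero can be ignored.

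Replacing one example changes the vector $\hat v$ by at most $2/n$ in $\ell_1$. Hence
$$\Delta_{1,1}=\frac12\sum_AD_X(A)\,|f_A-f_A'|\le\frac1{\alpha n}.$$

For accuracy, $\hat v_Af_A\ge|\hat v_A|-\alpha D_X(A)$, and so
$$|v_A|-v_Af_A\le2|\hat v_A-v_A|+\alpha D_X(A).$$
Moreover,
$$\mathbb E\sum_A|\hat v_A-v_A|\le\sum_A\sqrt{D_X(A)/n}\le\sqrt{M/n}\le\alpha.$$
The excess error over the best classifier that is constant on cells equals $\frac12\sum_A(|v_A|-v_Af_A)$. Its expectation is at most $2\alpha$. The error of that classifier is at most $\inf_hL_D(h)+\alpha$. ∎

For Gaussian halfspaces, take a centered cube of side $C\sqrt{\log(d/\alpha)}$ and divide it into cubes of side $\alpha/(2\sqrt d)$. Let the exterior be one more cell. The exterior has probability at most $\alpha/2$. The small cubes that meet a given hyperplane lie within distance $\alpha/2$ of it, so they also have total probability at most $\alpha/2$. This gives $M=(d/\alpha)^{O(d)}$.

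## 6 Conclusions and open problems

Up to logarithms, restricting the queries improves the stability term of [DF20] by a factor of $\sqrt{d/(kb)}$ when $kb\le d$, and by no more. Within that range, protecting every example costs about as much as protecting an average one. Once $kb$ reaches $d$, stable predictions cost about as much as a stable release of the whole hypothesis.

Our bounds leave logarithmic gaps. Proposition 4 shows that some loss is unavoidable in the lower bound when the marginal is known. We do not know whether a learner without that knowledge can attain dimension-free stability for every VC class once $n$ is large enough.

The lower bound also relies on label noise, so it does not settle the realizable case. Finally, the first stage of our algorithm optimizes over exponentially many labelings. It would be useful to obtain the same guarantee with polynomially many calls to an empirical risk minimizer.
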